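# Near-Optimal Routes on Light Wiring: Approximating Joint Routing and Switch Placement under a Hard Switch Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint routing and switch placement asks for an on-chip network with at most $k$ switches that connects given initiator–target pairs around blockages, with small wirelength and small total route length. We show that route length can be made nearly optimal in polynomial time, with no extra switch and a constant-factor loss in wirelength. If some network with $k$ switches has route length at most $\Lambda$ and wirelength at most $\Delta$, our algorithm finds one with at most $k$ switches, route length at most $(1+\varepsilon)\Lambda$ and wirelength at most $\varepsilon^{-O(1)}\Delta$. This holds in every planar graph and for every communication pattern. For the objective $L_{\rm wire}+\lambda L_{\rm route}$, it gives a constant approximation ratio independent of $\lambda$, and a ratio arbitrarily close to $1$ when the optimal wires are heavily shared. We also prove that some loss is unavoidable: for every fixed $\lambda>0$, the problem has no polynomial-time approximation scheme unless P = NP, even with unlimited switches.

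## 1 Introduction

Gailhard et al. [1] recently isolated an optimization core of Network-on-Chip (NoC) design. A limited number of switches must be placed in a floorplan with blockages, and each communicating pair must be routed through them. The cost combines wirelength, where a shared wire counts once, with route length, where it counts once per route. They search for solutions by reinforcement learning on instances with at most 25 pairs. They leave industrial designs, with up to tens of thousands of pairs, to future work.

We ask how close to optimal an efficient algorithm can be on instances of arbitrary size. The problem contains both $k$-median and Steiner forest, but its particular difficulty lies in how they interact: *routes can branch only at switches, and switches are scarce*. A placement that allows short routes may need quadratically many wires to realize them (Example 3.1).

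Our contributions are as follows:

- We give a deterministic polynomial-time algorithm that respects the switch budget, comes within $1+\varepsilon$ of any achievable route length, and exceeds the accompanying wirelength by a factor depending only on $\varepsilon$ (Theorem 4.1).
- For the objective of [1], we obtain cost at most $(1+\varepsilon)\,\mathrm{OPT}+\varepsilon^{-O(1)}L^\star_{\rm wire}$, where $L^\star_{\rm wire}$ is the wirelength of an optimal solution (Corollary 6.1).
- We show that the second term cannot be removed (Theorem 6.2). The proof also shows that uniform multicommodity buy-at-bulk network design is APX-hard on series-parallel graphs.

## 2 Related Work

**Placement.** Local search gives a polynomial-time approximation scheme (PTAS) for $k$-median in planar graphs [2] and in doubling metrics [3]. Planar $k$-median is the special case of our problem in which wires are free and the two ends of each pair coincide. Our analysis follows [2, 3] in using balanced exchanges and in treating closely matched centers separately. Their arguments use the fact that a client goes to a nearest center, whereas a pair can use a switch anywhere between its ends. Classifying centers by the cost of deleting them is related to [4].

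**Wiring.** The following results have no switch budget. Planar Steiner forest has a PTAS [5]. With a single source, wirelength plus route length is the uniform cost-distance problem, which has constant-factor approximations [6, 7]. For many sources, Mansour and Peleg [8] approximate this objective using light spanners. Czumaj et al. [9] give quasi-polynomial schemes for geometric buy-at-bulk variants. Recent work on planar networks with a length bound on each route obtains polylogarithmic factors [10, 11].

The closest result in form is Klein's subset spanner [12]. It has stretch $1+\varepsilon$ and length $O(\varepsilon^{-4})$ times that of a Steiner tree, but it may branch anywhere. When branching is confined to prescribed points, any fixed stretch below $2$ can require quadratically many edges; see [13]. We know of no earlier approximation guarantee for the budgeted problem of [1].

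**Tools.** Our hubs combine shortcut partitions [14] with weak coloring numbers [15]. A metric form of weak coloring was introduced by Bourneuf and Pilipczuk [16]. Lemma A.1 adapts the potential argument for light spanners [17] and is in the spirit of Jones's traveling salesman theorem [18]. Our hardness construction resembles the one for prize-collecting Steiner forest [19].

## 3 Problem Formulation

**Notations.** The constant $\varepsilon>0$ is sufficiently small, and $1/\varepsilon$ is an integer. The notation $O(\cdot)$ hides absolute constants. The letter $C$ denotes a quantity bounded by a fixed power of $1/\varepsilon$, which may change between occurrences. A *scale* is an integer power of two.

**Basic definitions.** Order a finite metric space by repeatedly taking the point farthest from those already taken. Let $t(x)$ be the distance from $x$ to its predecessors, with $t=\infty$ for the first point. The *net* $N(a)=\{x:t(x)>a\}$ has pairwise distances greater than $a$, and every point is within $a$ of it. The nets are nested.

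The *ancestor* $x^\sigma\in N(\sigma)$ equals $x$ at very small scales, and $x^{2\sigma}$ is a fixed nearest point of $N(2\sigma)$ to $x^\sigma$. Thus $d(x,x^\sigma)\le 2\sigma$.

### 3.1 Problem Setting

Let $G=(V,E)$ be a connected planar graph with positive rational edge lengths and shortest-path metric $d$. Initiators and targets, together called *terminals*, are located at vertices, and several may share a vertex. Every terminal belongs to a pair of the communication set $\mathcal R$.

A *network* consists of a set $S\subseteq V$ of switches and a route for each $g=(u,v)\in\mathcal R$. A route is a sequence $u,s_1,\dots,s_j,v$ with $j\ge1$ and all $s_i\in S$. Consecutive elements $a,b$ form a *wire* of length $d(a,b)$. Terminals do not relay traffic, and wires may cross without being joined. Loops can always be erased from routes at no cost.

For a floorplan with rectangular blockages, $G$ is the extended Hanan grid. Some optimal solution has all its switches on this grid [1, Proposition 4.2].

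### 3.2 Objective

The wirelength $L_{\rm wire}$ is the total length of the distinct wires. The route length $L_{\rm route}$ is the sum of the lengths of the routes. The problem of [1] is

$$\mathrm{OPT}=\min\{L_{\rm wire}+\lambda L_{\rm route}\;:\;|S|\le k\}.\tag{1}$$

For $g=(u,v)$, write
$$d_g=d(u,v),\qquad c(g,s)=d(u,s)+d(s,v),\qquad c(g,S)=\min_{s\in S}c(g,s).$$
A route through $s$ has length at least $c(g,s)$. The triangle inequality gives

$$|c(g,s)-c(g,s')|\le 2d(s,s')\le c(g,s)+c(g,s').\tag{2}$$

**Example 3.1.** Let $G$ be a star with $k$ unit edges. At each leaf, put so many pairs of distance zero that every good solution has a switch there. Add one pair between every two leaves. Such a pair has a route of length $2$ if its two leaves are wired directly, and of length at least $4$ otherwise. Approaching the bounds $c(g,S)$ therefore takes quadratically many wires, although one more switch, at the center, would achieve them with wirelength $k$.

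## 4 Method

**Overview.** Our main result is the following.

**Theorem 4.1 (Near-optimal routes on light wiring).** *For every fixed $\varepsilon>0$ there is a deterministic polynomial-time algorithm with the following guarantee. Given $G,\mathcal R,k$ and $\Lambda,\Delta>0$ such that some network satisfies*
$$|S|\le k,\qquad L_{\rm route}\le\Lambda,\qquad L_{\rm wire}\le\Delta,$$
*it returns a network satisfying*
$$|S|\le k,\qquad L_{\rm route}\le(1+\varepsilon)\Lambda,\qquad L_{\rm wire}\le\varepsilon^{-O(1)}\Delta.$$

Call the promised network the *reference*, and let $S^\star$ be its switch set. Note that $\sum_g d_g\le\Lambda$. We assume $2\le k\le|V|$, since $k=1$ is solved by enumeration. It suffices to prove the factor $1+O(\varepsilon)$.

We first compute a number $\kappa$ that measures how many switches are cheap to remove. All but $O(\kappa/\varepsilon)$ switches of any good placement lie near known positions. For these positions, we decide in advance which wires have enough potential users to be bought. The other switches can be wired cheaply after adding $\varepsilon\kappa$ auxiliary switches. These two facts give a surrogate objective that depends only on the placement. We optimize it by local search and then remove the $O(\varepsilon\kappa)$ surplus switches. The propositions are proved in Appendix A.

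### 4.1 Hubs and Portals

Each vertex can be given a short list of hubs that intercept all short walks through it.

**Proposition 4.2 (Hubs).** *Given $K\ge2$ and $\sigma>0$, one can compute lists $W_\sigma(v)\subseteq V$, each consisting of $O(K^3)$ vertices within distance $O(K\sigma)$ of $v$, such that:*

*(a) For every walk of length at most $K\sigma$ and every nonempty set $M$ of at most $4K$ of its vertices, some $z\in\bigcap_{v\in M}W_\sigma(v)$ is within $\sigma$ of a vertex of the walk.*

*(b) There is a planar graph $\Gamma$ whose nodes include $V$ and each carry a list of $O(K^3)$ vertices. It has subgraphs $\Gamma(v)\ni v$ with $O(K^4)$ nodes and the following property. For every $v$–$v'$ walk in $G$ of length at most $K\sigma$, the graph $\Gamma(v)\cup\Gamma(v')$ contains a $v$–$v'$ path on which every node lists a vertex within $\sigma$ of the walk.*

Part (b) yields a separator statement that covers all scales at once.

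**Proposition 4.3 (Portals).** *For all $\varepsilon,\delta>0$ there is an $r$ with the following property. Every $Z\subseteq V$ has a partition into sets $Z_i$, with associated sets $B_i\subseteq V$, such that*
$$|Z_i|+|B_i|\le r,\qquad \sum_i|B_i|\le\delta|Z|,$$
*and every walk of length $\rho$ from $Z_i$ to $Z\setminus Z_i$ passes within $\varepsilon\rho$ of $B_i$.*

### 4.2 From Plans to Wires

From now on, $K=4/\varepsilon^2$. Compute a 2-approximate Steiner forest for $\mathcal R$ [20]. Its length is at most $2\Delta$. Form nets and ancestors $u^\sigma$ of the terminal locations separately in each component of this forest.

**Definition 4.4 (Plan).** Fix a switch set $S$, a set $\mathcal E$ of wires, and a *menu* of at most $C$ switches for each scale $\sigma$ and each net point $w\in N(\sigma)$. A *plan* for a pair at scale $\sigma$ is a route of length between $\sigma/\varepsilon$ and $K\sigma$ in which each hop either belongs to $\mathcal E$ or is an *access hop*. An access hop joins a terminal $u$ to a switch in the menu of $u^\sigma$.

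Buying every access hop could cost a multiple of $\Delta$ at each scale. The next result pays only once for all scales.

**Proposition 4.5 (Wiring).** *Given plans for the pairs, one can compute a network on $S$ in which each route is at most $1+O(\varepsilon)$ times as long as its plan, and*
$$L_{\rm wire}\le\operatorname{len}(\mathcal E)+C\Big(\Delta+\sum_u d(u,S)\Big),$$
*where the sum is over all terminals.*

### 4.3 A Surrogate Objective

**Zones.** The *clients* are the pairs of $\mathcal R$, each of weight $w_g=1$, and a pair $(u,u)$ of weight $\varepsilon\Lambda/(2\Delta)$ for each terminal $u$. Put
$$\operatorname{cost}(S)=\sum_{\text{clients }g}w_g\,c(g,S).$$
Every terminal has its own wire to a switch, so $\operatorname{cost}(S^\star)\le(1+\varepsilon)\Lambda$.

Minimizing this cost is a metric $k$-median problem in $V\times V$, with the sum metric and with facilities on the diagonal. A constant-factor approximation [21] gives $Y\subseteq V$ with $|Y|=k$ and $\operatorname{cost}(Y)=O(\Lambda)$. Assign each client to its best point of $Y$.

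For $y\in Y$, let $D_y=d(y,Y\setminus\{y\})$. The *price* of $y$ is $D_y$ times the weight assigned to $y$. Sort $Y$ by increasing price, and call the longest prefix of total price at most $\Lambda$ *cheap*. Let $\kappa$ be one plus the number of cheap points. Every other point has price greater than $\Lambda/\kappa$.

The *zone* of $y$ is the open ball of radius $\varepsilon D_y$ around it. Subdivide edges so that each $y$ has a vertex $y^\circ$ at distance exactly $\varepsilon D_y$. The open balls of radius $D_y/2$ are disjoint, so $y^\circ$ lies in no zone.

If $S$ misses the zone of $y$, then (2) gives $2\varepsilon D_y\le c(g,Y)+c(g,S)$ for each client $g$ assigned to $y$. Summing over clients shows that

$$\text{a set of cost }O(\Lambda)\text{ misses only }O(\kappa/\varepsilon)\text{ zones.}\tag{3}$$

**Links.** For $z,z'\in V$, let $\operatorname{Top}(z,z')$ consist of the $\varepsilon^{-4}$ points $y\in Y$ with the smallest values of $d(z,y)+d(y,z')$, or of all of $Y$ if there are fewer. Put
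$$X_\sigma(w)=\bigcup_{z,z'\in W_\sigma(w)}\operatorname{Top}(z,z').$$
Let $m=\varepsilon^{-O(1)}$ be an upper bound on $|X_\sigma(w)|+1$.

A pair $g=(u,v)$ with $d_g>0$ is given the scale $\sigma=\sigma_g\in(\varepsilon d_g/2,\varepsilon d_g]$. Its *candidates* are the points of $X_\sigma(u^\sigma)\cup X_\sigma(v^\sigma)$. Its *links* are the connections between $X_\sigma(u^\sigma)\cup\{u\}$ and $X_\sigma(v^\sigma)\cup\{v\}$, other than $\{u,v\}$. A link is *popular at scale $\sigma$* if it is a link of at least
$$\theta=\frac{\varepsilon^2\Lambda}{m^2\Delta}$$
pairs of that scale. Each pair has at most $m^2$ links, so

$$\sum_\sigma\sigma\cdot\#\{\text{popular links at scale }\sigma\}\le\frac{m^2}{\theta}\sum_g\sigma_g\le C\Delta.\tag{4}$$

A point $y\in Y$ is *busy* if the pairs having it as a candidate satisfy $\sum d_g>\varepsilon^2\Lambda/\kappa$. Otherwise it is *quiet*. There are at most $C\kappa$ busy points.

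**Definition 4.6 (Surrogate).** A vertex is *restricted* for a client $g$ if it lies in the zone of a quiet point $y$ with $c(g,y)>D_y/10$.

For a pair $g=(u,v)$ of scale $\sigma$, consider the routes through one or two of its candidates, all restricted for $g$, in which each hop joins $u$ to $X_\sigma(u^\sigma)$, joins $v$ to $X_\sigma(v^\sigma)$, or is a popular link at scale $\sigma$. Let $\pi(g)$ be the least length of such a route. Put $\pi(g)=\infty$ if there is none or if $d_g=0$. Define

$$f(g,s)=\begin{cases}\min\{\,c(g,s)+2d_g,\ \max(c(g,s),\pi(g))\,\}&\text{if $s$ is restricted for $g$,}\\ c(g,s)&\text{otherwise,}\end{cases}$$

$$f(g,S)=\min_{s\in S}f(g,s),\qquad \Psi(S)=\sum_{\text{clients }g}w_g\,f(g,S).$$

Since $d_g\le c(g,s)$, we have $\operatorname{cost}(S)\le\Psi(S)\le3\operatorname{cost}(S)$. Also, by (2),

$$D_y=O(c(g,s))\quad\text{whenever $s$ is in the zone of $y$ and is restricted for $g$.}\tag{5}$$

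The surrogate charges extra for using a restricted switch when suitable wires are unavailable. Because the reference uses little wire, it can avoid nearly all of this charge.

**Proposition 4.7 (A good placement exists).** *There is a set $Q\subseteq V$ with $|Q|\le k+\varepsilon\kappa/2$ and $\Psi(Q)\le(1+O(\varepsilon))\Lambda$.*

### 4.4 Switch Placement by Local Search

Start from a superset of $Y$ of size $\min(|V|,k+\lfloor\varepsilon\kappa\rfloor)$. While exchanging at most $r^\star$ vertices decreases $\Psi$ by more than $\varepsilon\Lambda/|V|$, make such an exchange. Let $L$ be the final set.

**Proposition 4.8 (Local search).** *For a suitable $r^\star$ depending only on $\varepsilon$, we have $\Psi(L)\le(1+O(\varepsilon))\Lambda$.*

**Proposition 4.9 (Restoring the budget).** *From $L$ one can compute a set $S$, menus, a wire set $\mathcal E$, and plans for all pairs with $c(g,S)>0$, such that*
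$$|S|\le k,\qquad\operatorname{cost}(S)=O(\Lambda),\qquad\operatorname{len}(\mathcal E)\le C\Delta,$$
*and the plans have total length at most $(1+O(\varepsilon))\Lambda$.*

## 5 Implementation

*Proof of Theorem 4.1.* Compute the Steiner forest, the set $Y$, the hubs and the function $f$. Run the local search, and apply Propositions 4.9 and 4.5. Pairs with $c(g,S)=0$ are joined by wires of length zero.

The route length is at most $(1+O(\varepsilon))\Lambda$. The bound $\operatorname{cost}(S)=O(\Lambda)$ gives $\sum_u d(u,S)=O(\Delta/\varepsilon)$, so the wirelength is at most $C\Delta$.

The number of relevant scales is polynomial in the input size. The local search starts with $\Psi=O(\Lambda)$, so it makes $O(|V|/\varepsilon)$ exchanges. Each is found among $|V|^{O(r^\star)}$ possibilities. All other steps take polynomial time. ∎

## 6 Results and Discussion

### 6.1 The Combined Objective

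**Corollary 6.1.** *For every fixed $\varepsilon>0$, and with $\lambda\ge0$ and $k$ part of the input, one can find in polynomial time a feasible solution of (1) with cost at most*
$$(1+\varepsilon)\lambda L^\star_{\rm route}+\varepsilon^{-O(1)}L^\star_{\rm wire},$$
*where the starred quantities belong to any optimal solution.*

*Proof.* A solution of cost zero is easy to detect. Otherwise, run Theorem 4.1 with $\Lambda$ ranging over powers of $1+\varepsilon$ and $\Delta$ over powers of two. Discard runs that exceed the time bound or fail to return a feasible network. Keep the best output and rescale $\varepsilon$. ∎

Fixing $\varepsilon$ gives an absolute constant approximation ratio. More precisely, let $\bar m=L^\star_{\rm route}/L^\star_{\rm wire}$ be the average number of routes on a unit of optimal wire. The ratio is at most
$$1+\varepsilon+\frac{\varepsilon^{-O(1)}}{1+\lambda\bar m}.$$
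It is therefore at most $1+2\varepsilon$ once $\lambda\bar m$ exceeds a threshold that depends only on $\varepsilon$.

### 6.2 Hardness

**Theorem 6.2 (No approximation scheme).** *For every fixed rational $\lambda>0$ there is an $\varepsilon_0>0$ such that approximating (1) within $1+\varepsilon_0$ is NP-hard. This holds on floorplans and on series-parallel graphs, even if the algorithm may use any number of switches.*

Hence the wirelength factor in Theorem 4.1 cannot be replaced by $1+\varepsilon$ unless P = NP. With unlimited switches, (1) is uniform buy-at-bulk with cost $1+\lambda x$ per unit length for a flow $x>0$. The PTAS for $\lambda=0$ [5] thus extends to no positive $\lambda$.

### 6.3 Limitations

The exchange size $r^\star$ is exponential in a power of $1/\varepsilon$, so the algorithm is not practical as stated. We do not know whether the wirelength factor must grow as $\varepsilon\to0$. The hard floorplans use overlapping blockages and coincident terminals, neither of which the model excludes. As in [1], congestion and bandwidth are not modeled.

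## 7 Conclusion

The two terms of the objective behave differently. Route length can be approximated arbitrarily well under a hard switch budget, while wirelength stays within a constant factor. Approximating both arbitrarily well is NP-hard. When wires are heavily shared, this obstruction concerns only a small part of the cost, and near-optimal networks can be computed in polynomial time.

## AI Use Statement

This paper, including its proofs, was produced by an AI system. The proofs have not been formally verified.

# Appendix

## A Proofs

The analysis of the algorithm uses planarity only through three published results.

**(F1) Shortcut partitions [14].** There is an absolute constant $c_0$ with the following property. For every edge-weighted planar graph and every $a>0$, one can compute in polynomial time a partition into connected clusters of diameter at most $a$. After the clusters are contracted, any two vertices originally within distance $a$ are at most $c_0$ edges apart.

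**(F2) Weak coloring [15].** In a graph with ordered nodes, $x$ *weakly $R$-reaches* $z$ if $z$ is the least node of some $x$–$z$ path with at most $R$ edges. A planar graph has an order, computable in polynomial time, in which every node weakly $R$-reaches $O(R^3)$ nodes.

**(F3) Divisions [22].** For every $r_0\ge2$, the edges of an $n$-node planar graph can be partitioned into regions with at most $r_0$ nodes each. The partition has $O(n/\sqrt{r_0})$ incidences between regions and *boundary nodes*, which are the nodes lying in more than one region.

We also use an elementary fact. A loopless digraph with out-degrees at most one is 3-colorable, so it has an independent set containing at least a third of its nodes.

### A.1 Hubs

*Proof of Proposition 4.2.* Put $a=\sigma/(2c_0+1)$. Delete the edges longer than $K\sigma$, and subdivide the others into pieces of length at most $a$. Apply (F1) to each component. Order the resulting planar cluster graph by (F2), with $R=O(K)$ chosen below.

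Choose a point in each cluster. The *hubs* of the cluster are that point, if it belongs to $V$, and otherwise the two ends of the original edge containing it. The list of a cluster consists of the hubs of all clusters that it weakly $R$-reaches. Let $W_\sigma(v)$ be the list of the cluster of $v$. The size and distance bounds follow.

For (a), choose $O(K)$ checkpoints along the subdivided walk, including its ends and $M$, so that consecutive checkpoints are at most $a$ apart. Join the clusters of consecutive checkpoints by paths with at most $c_0$ edges. This gives a cluster walk with at most $R=O(K)$ edges. All points of its clusters are within $(2c_0+1)a=\sigma$ of the original walk.

The least cluster on this cluster walk is weakly $R$-reached from all the others. If its chosen point lies on the original walk, so do its hubs. Otherwise, a shortest path from that point to the walk passes through one of its hubs and first meets the walk at a vertex of $G$. This proves (a).

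For (b), let $\Gamma$ be the cluster graph with each $v\in V$ attached to its cluster as a pendant node carrying $W_\sigma(v)$. Let $\Gamma(v)$ consist of this pendant edge and one witnessing path to each weakly $R$-reached cluster. Every node of a witnessing path weakly $R$-reaches its end. The paths from $v$ and $v'$ to the least cluster above therefore contain the required path. ∎

### A.2 Portals at All Scales

*Proof of Proposition 4.3.* We join the graphs of Proposition 4.2(b) for widely separated scales into one planar graph, and then divide it.

**Levels.** Let $n=|Z|$, $\beta=128/\varepsilon$ and $J=\lceil8/\delta\rceil$. Form the nets of $Z$. For an offset $\xi\in\{0,\dots,J-1\}$ and $j\in\mathbb Z$, put
$$a_j=\beta^{Jj+\xi},\qquad b_j=\beta a_{j+1}/8,\qquad N_j=N(a_j).$$
Call $z$ *marginal* if $t(z)\in(a_j,\beta a_j]$ for some $j$. Choose $\xi$ so that at most $n/J$ points are marginal.

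The *groups* of level $j$ are the components of the graph on $N_j$ that joins points at distance at most $b_j$. The *survivors* of a group are its points in $N_{j+1}$. Each point of $N_j$ has a *parent*, a nearest point of $N_{j+1}$. The parent is within $a_{j+1}$, so it lies in the same group.

Call a group *crowded* if it has at least two survivors. By connectivity, each survivor of a crowded group has another survivor within $b_j+2a_{j+1}\le3b_j$. Points with $t>\beta a_{j+1}$ are more than $8b_j$ apart. Thus the survivors with $t>\beta a_{j+1}$ have distinct such neighbors, all with $t\in(a_{j+1},\beta a_{j+1}]$. Over all levels, crowded groups consequently have at most $2n/J$ survivors.

Each point is a non-survivor at most once. The groups with at least two points therefore have total size $O(n)$.

**The planar graph.** At level $j$, apply Proposition 4.2 with $\sigma=a_j$ and parameter $b_j/a_j=\beta^{J+1}/8$. For each group with at least two points, take a separate copy of the union of its graphs $\Gamma(v)$. Add a *leaf* for each $z\in Z$. Add $z$ to the lists of its leaf and of all its copies.

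Join the leaf and the copies of each $z$ in a chain, in increasing order of level. Then delete every chain edge going upward from a crowded group, and *mark* both of its ends. At most $4n/J\le\delta n/2$ nodes are marked.

Each leaf and each group now has at most one upward edge. The resulting graph consists of planar pieces joined by bridges, so it is planar. Its size is at most $n$ times a constant depending on $\varepsilon$ and $\delta$.

Apply (F3), giving each isolated node its own region. Let $Z_i$ be the set of points whose leaves lie in region $i$, and discard regions with $Z_i=\emptyset$. Let $B_i$ contain the lists of the boundary nodes of region $i$, together with each $z$ that has a marked copy there. For large enough $r_0$, we have $\sum_i|B_i|\le\delta n$. The quantity $|Z_i|+|B_i|$ is bounded in terms of $\varepsilon$ and $\delta$.

**Interception.** Consider a walk $P$ of length $\rho$ from $x\in Z_i$ to $x'\in Z\setminus Z_i$. Choose the largest $j$ with $a_j\le\varepsilon\rho/8$. Then $b_j\ge2\rho$.

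Following parents from $x$ and $x'$ up to level $j$ gives points $x_j$ and $x'_j$, at a total distance of at most $2a_j$ on each side. Extending $P$ to these points gives a walk of length at most $b_j$.

Apply Proposition 4.2(b) to this extended walk if $x_j\ne x_j'$. Apply it also, at the corresponding lower level, to a shortest path for each nontrivial parent step. Joining the resulting paths along chains gives a walk from the leaf of $x$ to the leaf of $x'$, which may use deleted edges. Every node on it lists a vertex within $3a_j\le\varepsilon\rho$ of $P$. Every chain edge on it belongs to a point within $2a_j$ of $P$.

Follow this walk until its next edge is not in region $i$. If that edge belongs to another region, the current node is a boundary node. If it was deleted, the current node is marked. In either case, $B_i$ contains a vertex within $\varepsilon\rho$ of $P$. ∎

### A.3 Wiring the Plans

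We first prove a lemma that holds in every metric space.

**Lemma A.1 (Backbone).** *Let $X$ be a finite metric space with minimum spanning tree length $M$, and let $K'\ge2$. For finitely many scales $s$, let $U_s\subseteq X$ have pairwise distances greater than $6s$. One can compute a graph $H$ on $X$ and declare some points of each $U_s$ to be flat, so that every flat $x\in U_s$ satisfies:*

*(i) $d_H(x,x')\le d(x,x')+9s$ for all $x'\in X$ within $K's$ of $x$;*

*(ii) at most $K'+15$ points of $U_s$ are within $K's$ of $x$.*

*If $n_s$ is the number of non-flat points of $U_s$, then $\operatorname{len}(H)+\sum_s s\,n_s\le K'^{\,O(1)}M$.*

*Proof.* Start with a minimum spanning tree and process the scales in increasing order. A point is flat if (i) and (ii) hold when its scale begins. For each point violating (i), add a direct edge to one violating $x'$. These edges have total length at most $K'\sum_s s\,n_s$, so it suffices to bound that sum.

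Split the scales into $O(\log K')$ classes, within which successive scales differ by a factor of at least $3K'+44$. Fix one class. We maintain a finite metric tree $T$ with a 1-Lipschitz map into $H$, where edges are viewed as intervals. When scale $s$ begins, every point of $X$ must be within $H$-distance $s$ of the image of $T$. Initially, $T$ is the spanning tree. We show that at scale $s$ the tree can be shortened by $\Omega(s\,n_s/K')$, which proves the lemma.

**Trimming.** Root $T$. Let $T'$ consist of the root and the points having a descendant at distance at least $s$. If $T'$ has $b$ non-root leaves, trimming saves at least $bs$. Every $x\in X$ is within $H$-distance $2s$ of the image of some $p(x)\in T'$. For $x\in U_s$, the points $p(x)$ are more than $2s$ apart in $T'$.

If $T'$ is a single point, all points of $U_s$ are flat. Otherwise, its root, leaves and branch points divide it into at most $2b$ arcs. Put $A=(K'+14)s$, and let $I(x)$ be the ball of radius $3A$ around $p(x)$ in $T'$. Call $x\in U_s$ *inner* if $I(x)$ lies in the interior of one arc. Only $O(K'b)$ points are not inner, and trimming pays for them.

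**Shortcuts.** Each inner non-flat $x$ has a *shortcut* to some $q(x)\in T'$. By this we mean a walk in the updated $H$, between the images of $p(x)$ and $q(x)$, of length at most
$$\min\{A,\ d_{T'}(p(x),q(x))-s\}.$$

If (i) fails and the edge $xx'$ is added, take $q(x)=p(x')$. The new edge gives a walk of length at most $d(x,x')+4s$, whereas the tree distance exceeds $d(x,x')+5s$.

If only (ii) fails, note that at most $K'+15$ of the points $p(x')$, $x'\in U_s$, are within tree distance $A$ of $p(x)$. Hence some $x'$ within $K's$ of $x$ has $p(x')$ farther away. Take $q(x)=p(x')$. Property (i) gives a walk of length at most $(K'+13)s$.

Choose an $\Omega(1/K')$ fraction of the inner non-flat points with disjoint intervals $I(x)$. Keep at least a third of them so that no $q(x)$ lies in the interval of another kept point.

For each kept $x$ with $q(x)\in I(x)$, replace the arc from $p(x)$ to $q(x)$ by the shortcut. This saves at least $s$.

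Suppose $h$ other kept points remain. Remove an open arc of length $2A$ on each side of each of their points $p(x)$. This leaves $2h+1$ components, $h$ of which are the points $p(x)$. Their shortcuts attach these points to the other components, leaving $h+1$ components. Restoring $h$ suitable arcs gives a tree again. The saving is at least $2Ah-Ah\ge hs$.

Every removed point was within $3A$ of a retained point. Thus $X$ is within $2s+3A=(3K'+44)s$ of the new image, as required for the next scale. ∎

*Proof of Proposition 4.5.* Treat each component of the Steiner forest separately. Let $a(u)$ be a nearest switch to $u$, and put $h(u)=d(u,S)$. Let $X$ be the set of switches $a(u)$ for the terminals of the component. Summed over components, the spanning tree lengths of these sets are $O(\Phi)$, where $\Phi=\Delta+\sum_u h(u)$.

Apply Lemma A.1 with $K'=16(2K+20)$ and
$$U_{\sigma/16}=\{a(w):w\in N(\sigma),\ h(w)\le\sigma/4\}.$$
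Distinct net points give switches more than $\sigma/2$ apart, so the hypothesis holds. Buy the wires of $H$ and $\mathcal E$.

Call $w\in N(\sigma)$ *plain* if $h(w)\le\sigma/4$ and $a(w)$ is flat, and *costly* otherwise. Lemma A.1 and a geometric sum for each terminal give

$$\sum_\sigma\sigma\cdot\#\{\text{costly points of }N(\sigma)\}\le C\Phi.\tag{6}$$

**Reaching ancestors.** For each costly $w\in N(\sigma)$ with $h(w)\le3\sigma$, buy the wire from $a(w)$ to $a(w^{2\sigma})$. Its length is at most $10\sigma$. For plain $w$, the graph $H$ already joins these switches by a path of length $O(\sigma)$.

Wire each terminal $u$ to $a(u^\sigma)$ for the smallest scale $\sigma\ge h(u)$, or to $a(u)$ if $h(u)=0$. All these purchases cost at most $C\Phi$. Since $h(u^\sigma)\le h(u)+2\sigma$, each terminal $u$ now reaches $a(u^\sigma)$ within length $O(\sigma)$ for every $\sigma\ge h(u)$.

**Routing a pair.** Consider a plan for $g=(u,v)$ at scale $\sigma$. Suppose first that $h(u),h(v)\le\sigma$ and that one of $u^\sigma,v^\sigma$ is plain. By (i), there is already a route of length $d_g+O(\sigma)$.

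Otherwise, follow the plan. For an access hop from $u$ to $x$, buy the wire $ux$ if $h(u)>\sigma$, and the wire from $a(u^\sigma)$ to $x$ if not. Do the same at $v$. The route exceeds the plan by $O(\sigma)$, which is an $O(\varepsilon)$ fraction of its length.

**Counting.** At scale $\sigma$, each terminal or net point buys at most $C$ such wires, each of length $O(K\sigma)$. Purchases by terminals occur only for $\sigma<h(u)$, so they cost at most $C\sum_u h(u)$. Purchases by costly points are covered by (6).

A plain point $u^\sigma$ buys a wire only for a pair whose other terminal $v$ has $h(v)>\sigma$. For fixed $v$ and $\sigma$, all these plain points are within $(K+2)\sigma$ of $v$. By (ii), there are at most $K'+15$ of them. Their purchases therefore also cost at most $C\sum_v h(v)$. ∎

### A.4 The Reference Has Small Surrogate Cost

*Proof of Proposition 4.7.* Form $Q$ from $S^\star$ by adding, independently with probability $\varepsilon^3$, each $y\in Y$ whose zone $S^\star$ misses. By (3), the expected number of additions is $O(\varepsilon^2\kappa)$. Call $y$ *present* if $Q$ meets its zone. The clients $(u,u)$ contribute at most $\varepsilon\Lambda$ to $\Psi(Q)$.

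Fix a pair $g=(u,v)$ whose reference route has length $\rho$. We always have $f(g,Q)\le\rho+2d_g$. We show that

$$f(g,Q)\le(1+O(\varepsilon))\rho,\tag{7}$$

except for pairs whose values $d_g$ have expected sum $O(\varepsilon\Lambda)$. Markov's inequality, applied to this sum and to the number of additions, then gives the required $Q$.

Inequality (7) is immediate if $\rho\ge d_g/\varepsilon$ or if some switch on the route is unrestricted. Assume neither holds. Each switch $s$ of the route then lies in the zone of a present point $y_s$. By (5), $d(s,y_s)=O(\varepsilon\rho)$.

**Choosing substitutes.** Given $z,z'$ and such a switch $s$, we seek a present $x\in\operatorname{Top}(z',z)$ with

$$d(z',x)+d(x,z)\le d(z',s)+d(s,z)+O(\varepsilon\rho).\tag{8}$$

If $y_s$ belongs to this list, take it. Otherwise, all $\varepsilon^{-4}$ members are at least as good as $y_s$. The probability that none is present is at most $(1-\varepsilon^3)^{\varepsilon^{-4}}\le\varepsilon$. We use at most two lists for $g$, and their choice does not depend on the sample. Pairs for which a choice fails are exceptions.

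**A route with at most two stops.** Put $\sigma=\sigma_g\le\varepsilon\rho$. Realize the reference wires by shortest paths, and extend the route to a walk from $u^\sigma$ to $v^\sigma$. Its length is at most $\rho+4\sigma\le K\sigma$.

Apply Proposition 4.2(a), with $M$ consisting of the two ends of the walk and the ends of all its wires longer than $\sigma$. The resulting hub $z$ is within $3\sigma$ of a vertex $p$ on some wire $e$ of the route.

If $e$ has length at most $\sigma$, one of its ends is a switch $s$ within $4\sigma$ of $z$. Apply (8) with $z'=z$. The resulting point $x$ belongs to both $X_\sigma(u^\sigma)$ and $X_\sigma(v^\sigma)$. The route $u,x,v$ has length at most $(1+O(\varepsilon))\rho$.

Otherwise, write $e=(s,s')$ in route order. If $s$ is the terminal $u$, put $x=u$. If $s$ is a switch, apply Proposition 4.2(a) to the part of the walk from $u^\sigma$ to $s$. This gives a hub $z'\in W_\sigma(u^\sigma)\cap W_\sigma(s)$. Choose $x$ by (8). Then $x\in X_\sigma(u^\sigma)\cap X_\sigma(s)$, and
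$$d(u,x)+d(x,z)\le d(u,z')+d(z',s)+d(s,z)+O(\varepsilon\rho).$$
In both cases, $d(u,x)+d(x,z)$ exceeds the length of the reference route up to $p$ by at most $O(\varepsilon\rho)$. Choose $x'$ symmetrically. The route $u,x,x',v$, with repetitions suppressed, has length at most $(1+O(\varepsilon))\rho$.

**Most middle links are popular.** The link $\{x,x'\}$ joins $X_\sigma(s)\cup\{s\}$ to $X_\sigma(s')\cup\{s'\}$. A reference wire $e$ thus produces at most $m^2$ links at each scale $\sigma<\operatorname{len}(e)$. The scales of all links produced in this way sum to at most $2m^2\Delta$.

An unpopular link belongs to fewer than $\theta$ pairs of its scale. The pairs whose chosen link is unpopular therefore satisfy
$$\sum d_g\le\frac2\varepsilon\sum\sigma_g\le\frac2\varepsilon\cdot\theta\cdot2m^2\Delta=4\varepsilon\Lambda.$$
These are the remaining exceptions.

**Evaluating the surrogate.** If every stop of the constructed route is restricted for $g$, then $\pi(g)\le(1+O(\varepsilon))\rho$. Any switch of the reference route then gives (7).

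Otherwise, some stop $x$ is unrestricted. It differs from $y_s$ for every switch $s$ on the reference route. By (2),
$$2D_x\le c(g,x)+c(g,y_s)=O(\rho).$$
Since $x$ is present, $Q$ has a vertex in its zone. That vertex is unrestricted and has value at most $c(g,x)+2\varepsilon D_x$. This again gives (7). ∎

### A.5 Analysis of the Local Search

*Proof of Proposition 4.8.* Take $Q$ from Proposition 4.7. If $L=V$, then $\Psi(L)\le\Psi(Q)$. Assume therefore that $|L|=k+\lfloor\varepsilon\kappa\rfloor$. Both $L$ and $Q$ have cost $O(\Lambda)$.

Call $y\in Y$ *settled* if its open ball of radius $D_y/2$ contains exactly one vertex $l_y$ of $L$ and exactly one vertex $q_y$ of $Q$, both in the zone of $y$. These balls are disjoint. By (3) and the size bounds on $L$ and $Q$, all but $O(\kappa/\varepsilon)$ points of $Y$ are settled. The set $Z$ of vertices of $L\cup Q$ outside settled balls therefore has size $O(\kappa/\varepsilon)$.

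**Moves.** Apply Proposition 4.3 to $Z$, with $\delta$ a small multiple of $\varepsilon^2$. Whenever $B_i$ meets the zone of $y$, add $y^\circ$ to $B_i$. This at most doubles its size. We may thus assume that $\sum_i|B_i|\le\varepsilon\kappa/2$ and $|Z_i|+|B_i|\le r$, with $r$ depending only on $\varepsilon$.

Part $i$ proposes to remove $L\cap Z_i$ and insert $(Q\cap Z_i)\cup B_i$. Its *balance* is
$$|Q\cap Z_i|+|B_i|-|L\cap Z_i|\in[-r,r].$$
The integer $|Q|+\sum_i|B_i|$ is at most $k+\varepsilon\kappa$, so the balances have nonpositive sum. Add dummy parts of balance $1$ to make the sum zero.

The parts can be ordered so that all partial sums lie in $[-r,r]$. By the pigeonhole principle, some nonempty block of at most $2r+1$ parts has sum zero. Remove that block and repeat. Each block defines a *move*, which performs all its removals and then all its insertions. For each settled $y$, define a further move that replaces $l_y$ by $q_y$.

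There are at most $|V|$ nontrivial moves, and none increases the size of $L$. Adding vertices never increases $\Psi$. With $r^\star=r(2r+1)$, local optimality therefore implies that the changes in $\Psi$ caused by the individual moves sum to at least $-\varepsilon\Lambda$.

**One client.** Let $l\in L$ and $q\in Q$ be best for $g=(u,v)$, with values $f_l$ and $f_q$. Only the move that removes $l$ can increase the value of $g$. If that move also inserts $q$, the total change for $g$ is at most $f_q-f_l$. Otherwise, we claim that after this move some available vertex has value at most

$$\max(f_l,f_q)+O(\varepsilon)(f_l+f_q).\tag{9}$$

- Suppose $l=l_y$ for a settled $y$. Then $q$ is outside the ball of $y$, so (2) gives $D_y=O(f_l+f_q)$. Within one zone, the values of $f(g,\cdot)$ differ by at most $4\varepsilon D_y$. Use $q_y$.
- Suppose $l\in Z$ and $q=q_y$ for a settled $y$. The same argument applies to $l_y$, which this move does not remove.
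- Suppose $l\in Z_i$ and $q\in Z\setminus Z_i$. Take shortest paths from $l$ to $u$ and from $u$ to $q$. Their total length is at most $f_l+f_q$, and every vertex $x$ on them has $c(g,x)\le\max(f_l,f_q)$. Some $b\in B_i$ is within $\varepsilon(f_l+f_q)$ of this walk. Use $b$ if it is unrestricted. If it is restricted and lies in the zone of $y$, use $y^\circ$, whose value is at most $(1+O(\varepsilon))c(g,b)$ by (5).

This proves (9). If $f_q<f_l$, a move that inserts $q$ also gains at least $f_l-f_q$. In every case, the total change for $g$ is at most
$$f_q-f_l+O(\varepsilon)(f_l+f_q).$$
Summing over clients gives
$$-\varepsilon\Lambda\le\Psi(Q)-\Psi(L)+O(\varepsilon)\big(\Psi(L)+\Psi(Q)\big),$$
which proves the proposition. ∎

### A.6 Restoring the Switch Budget

*Proof of Proposition 4.9.* We add auxiliary switches, construct plans, and then delete the surplus.

**Gateways.** For each quiet $y$ whose zone meets $L$, *designate* one vertex $s_y\in L$ in that zone. Let $F$ be the rest of $L$. By (3) and the bound on busy points, $|F|\le C\kappa$.

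Form the nets $N_F(\sigma)$ of $F$, and put
$$F_\sigma(z)=\{s\in N_F(\sigma):z\in W_\sigma(s)\}.$$
Call $z$ a *gateway at scale $\sigma$* if $|F_\sigma(z)|>\tau$, for a threshold $\tau$ chosen next.

The set $F_\sigma(z)$ has diameter $O(K\sigma)$. All but at most one of its points therefore have $\sigma<t(s)=O(K\sigma)$. A fixed $s$ satisfies this at $O(\log K)$ scales, and has $O(K^3)$ hubs at each. Hence there are at most $C\kappa/\tau$ gateways in total. Choose $\tau=\varepsilon^{-O(1)}$ to make this at most $\varepsilon\kappa$.

Let $S_1$ consist of $L$ and the gateways. Then $|S_1|\le k+2\varepsilon\kappa$.

**Menus.** The final switch set $S$ will be a subset of $S_1$. At scale $\sigma$, the menu of a net point $w$ consists of those of the following vertices that belong to $S$:

- the vertices $s_y$ for $y\in X_\sigma(w)$;
- the vertex $s_y$ for the unique $y$, if any, with $d(w,y)<D_y/2$;
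- for each $z\in W_\sigma(w)$, the vertex $z$ if it is a gateway at this scale, and the set $F_\sigma(z)$ otherwise;
- for each $z\in W_\sigma(w)$, a fixed nearest vertex of $S$ to $z$.

Each menu has at most $C$ elements.

**Fallback plans.** For any $S$ with $c(g,S)>0$, the pair $g=(u,v)$ has a plan of length at most

$$(1+O(\varepsilon))\big(c(g,S)+2d_g\big)\le4c(g,S).\tag{10}$$

To see this, take the scale $\sigma\in(\varepsilon c(g,S)/2,\varepsilon c(g,S)]$. Apply Proposition 4.2(a) to a walk along shortest paths through $u^\sigma,u,v,v^\sigma$. It gives $z\in W_\sigma(u^\sigma)\cap W_\sigma(v^\sigma)$ with $c(g,z)\le d_g+O(\sigma)$. Route through the nearest switch to $z$. By (2), the length is at most
$$c(g,z)+2d(z,S)\le2c(g,z)+c(g,S).$$

**Plans on $S_1$.** Let $s\in L$ attain $f_g=f(g,L)$. If $d_g\le\varepsilon f_g$, assign $g$ to the fallback. Otherwise, put $\sigma=\sigma_g$, so that $f_g<K\sigma/2$, and distinguish four cases.

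1. *The vertex $s$ is unrestricted and belongs to $F$.* Let $s^\sigma$ be its ancestor in $N_F(\sigma)$. Apply Proposition 4.2(a) to a walk along shortest paths through $u^\sigma,u,s^\sigma,v,v^\sigma$. This gives a hub $z$ common to $u^\sigma$, $s^\sigma$ and $v^\sigma$. Use $z$ as the only stop if it is a gateway at this scale. Otherwise use $s^\sigma\in F_\sigma(z)$. The stop is in both menus, and the length is at most $f_g+O(\sigma)$.

2. *The vertex $s=s_y$ is unrestricted and designated.* Then $c(g,y)\le D_y/10$, so $u^\sigma$ and $v^\sigma$ are at distance less than $D_y/2$ from $y$. Use the plan $u,s,v$.

3. *The vertex $s$ is restricted, $\pi(g)\le f_g$, and $L$ meets the zones of all stops of a fixed route attaining $\pi(g)$.* Replace each stop $y$ by $s_y$. By (5), the length is at most $(1+O(\varepsilon))f_g$. Put the images of the popular links used into $\mathcal E$. Each has length at most $K\sigma$, so (4) gives $\operatorname{len}(\mathcal E)\le C\Delta$.

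4. *None of the above holds.* Assign $g$ to the fallback. Either $f_g=c(g,s)+2d_g$, or $g$ has a quiet candidate whose zone $L$ misses. By (3), the pairs of the latter kind satisfy
$$\sum d_g\le O(\kappa/\varepsilon)\cdot\varepsilon^2\Lambda/\kappa=O(\varepsilon\Lambda).$$

The *anchors* of a pair are the stops of its plan, or the vertex $s$ if it was assigned to the fallback. Each pair has at most two anchors. The pairs whose anchors all remain in $S$ have plans of total length at most
$$(1+O(\varepsilon))\Psi(L)+O(\varepsilon\Lambda)\le(1+O(\varepsilon))\Lambda.$$

**Deleting the surplus.** Let each cheap point of $Y$ point to a nearest other point of $Y$. We can delete at least a third of the cheap points while keeping every point to which a deleted one points. By (2), the remaining set $Y'$ satisfies
$$|Y'|\le k-(\kappa-1)/3,\qquad\operatorname{cost}(Y')\le\operatorname{cost}(Y)+2\Lambda.$$
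Let $S_0\subseteq S_1$ consist of one nearest vertex to each point of $Y'$. Again by (2),
$$c(g,S_0)\le2c(g,Y')+c(g,S_1).$$
Hence $\operatorname{cost}(S_0)=O(\Lambda)$.

Let $e=|S_1|-k\le2\varepsilon\kappa$. If $e\le0$, take $S=S_1$. Otherwise $\kappa\ge2$, and $|S_1\setminus S_0|\ge e+\kappa/6$.

Define the *load* of a vertex as the sum of $c(g,S_0)$ over the pairs anchored there. The total load is $O(\Lambda)$. Obtain $S$ by deleting the $e$ vertices of $S_1\setminus S_0$ with the smallest loads. Their total load is $O(e\Lambda/\kappa)=O(\varepsilon\Lambda)$.

Give fallback plans to the pairs that lose an anchor. By (10), these plans have total length $O(\varepsilon\Lambda)$. Finally, $|S|\le k$, and $S\supseteq S_0$ gives $\operatorname{cost}(S)=O(\Lambda)$. ∎

### A.7 Hardness of Approximation

*Proof of Theorem 6.2.* We reduce from Max-Cut on cubic graphs, which is APX-hard [23]. A cubic graph on $n$ vertices has a cut of size at least $3n/4$. It is therefore NP-hard to estimate the maximum cut within $\alpha n$, for some constant $\alpha>0$.

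**Construction.** Put $M=\lceil6\lambda\rceil+2$ and $q=\lceil1/\lambda\rceil$. Create two vertices $a,b$. For each vertex $i$ of the cubic graph, create vertices $x_i,\bar x_i,m_i$ and the following edges:

- $x_im_i$ and $\bar x_im_i$, of length $1$;
- $ax_i$, $a\bar x_i$ and $bm_i$, of length $M$.

The resulting graph $G$ is series-parallel.

For each $i$, create $q$ copies of each of the pairs $(x_i,m_i)$, $(\bar x_i,m_i)$, $(m_i,b)$ and $(m_i,a)$. For each edge $ij$ of the cubic graph, create the two *cross pairs* $(x_i,\bar x_j)$ and $(\bar x_i,x_j)$. Every pair has its own two terminals. Put $k=|V(G)|$.

The optimum equals the minimum, over subgraphs $H\subseteq G$, of

$$\operatorname{len}(H)+\lambda\sum_{(u,v)\in\mathcal R}d_H(u,v).\tag{11}$$

Indeed, a switch at every vertex realizes any $H$. Conversely, take a network with any number of switches, even at interior points of edges, and realize its wires by shortest paths. The edges that are completely covered form a subgraph whose value in (11) is no larger than the cost of the network.

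**Normal form.** None of the following changes increases (11).

First, add any missing edge $x_im_i$, $\bar x_im_i$ or $bm_i$. This costs at most $M$ and shortens $q$ routes by at least $2M$ each. Next, if both $ax_i$ and $a\bar x_i$ are missing, add one of them. The same estimate applies to the pairs $(m_i,a)$.

Finally, if both are present, delete $a\bar x_i$ and save $M$. Routes through $m_i,\bar x_i,a$ can use $x_i$ at no extra cost. The three cross pairs ending at $\bar x_i$ become longer by at most $2$ each, which costs at most $6\lambda\le M$.

We may thus assume that, for each $i$, exactly one of $x_i,\bar x_i$ is adjacent to $a$ in $H$, and that all edges not incident to $a$ are present. These choices define a cut of the cubic graph.

A cross pair has distance $2M$ if both its ends are adjacent to $a$. Otherwise it has distance $2M+2$, which is attained through $b$. For an edge $ij$, exactly one of its cross pairs has distance $2M$ if the edge is cut, and neither does otherwise. Hence
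$$\mathrm{OPT}=\gamma n-2\lambda\cdot\mathrm{MaxCut},\qquad\gamma=(1+3\lambda)(2M+2)+\lambda q(2M+3).$$
Since $\gamma$ depends only on $\lambda$, this proves the theorem for graphs.

**Floorplans.** Replace $a$ and $b$ by planar trees of maximum degree three. Compute a planar orthogonal grid drawing of polynomial size [24], and shrink it to total length at most $1/n$. Along each original edge $e$, insert a narrow rectilinear zigzag that adds exactly the length of $e$. The zigzags can be kept disjoint. The result lies on a grid of polynomial size, which we extend by a margin.

On this grid, use as blockages every cell, the union of the two cells along each unused interior grid edge, and the union of the four cells around each unused interior grid point. The part of the free space containing the drawing is then exactly the drawing. Put the terminals of each vertex of $G$ at one corresponding point.

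Contracting the two trees and shrinking the edges gives a 1-Lipschitz map from the drawing onto $G$. The floorplan optimum is therefore at least the minimum of (11), for any number of switches.

Conversely, a solution in normal form transfers to the floorplan with each wire longer by at most $1/n$. It has $O(n)$ wires and routes for fixed $\lambda$, and each route has a bounded number of hops. The two optima thus differ by at most a constant depending on $\lambda$, and the gap is preserved. ∎
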